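# Optimal sign conditions for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider hemicontinuous variational inequalities on a compact convex subset of $\mathbb R^n$ which is not a polytope. We prove that, among the conditions on the signs of the operator along segments which admit the zero operator, quasimonotonicity is the weakest one that guarantees a solution. On polytopes, quasimonotonicity of the opposite operator is also sufficient. On polygons, two sign changes per segment can be allowed, and three cannot.

## 1 Introduction

Let $K$ be a nonempty compact convex subset of $\mathbb R^n$. The equilibrium problem (EP) for a bifunction $f:K\times K\to\mathbb R$ reads:

$$\text{find } x\in K \text{ such that } f(x,y)\ge 0\quad\forall y\in K.$$

For an operator $T:K\to\mathbb R^n$, the choice $f_T(x,y)=\langle T(x),y-x\rangle$ gives the variational inequality problem, whose solution set is denoted by $S(T,K)$.

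Aussel, Cotrina and Iusem proved in [1, Proposition 5.1] that EP has a solution if $f$ is quasimonotone and E-upper sign-continuous, vanishes on the diagonal, and is semistrictly quasiconvex and lower semicontinuous in $y$. Earlier results of this kind are in [14, 2, 6]. The first two hypotheses involve only the signs of $f$ at collinear points. We ask whether a weaker hypothesis on those signs could replace quasimonotonicity.

The known extensions use other information. Relaxed quasimonotonicity [3, 7] depends on the size of $f$, and the finite intersection property [8] involves points which are not collinear. There are also converse results, due to John [16] and to Cotrina and Zúñiga [9], which characterize generalized monotonicity through the Minty problem. They do not answer the question, because $S(T,K)$ can be nonempty when the Minty problem has no solution.

We answer it for operators which are hemicontinuous, that is, continuous along segments. Quasimonotonicity then says that no function $t\mapsto\langle T(x+td),d\rangle$ passes from a positive to a negative value. On every $K$ which is not a polytope, we construct a hemicontinuous $T$ such that $-T$ is cyclically monotone and $S(T,K)=\emptyset$. Its bifunction $f_T$ satisfies all the hypotheses of [1] except quasimonotonicity. We deduce that, on such a set, any sign condition which admits the zero operator and guarantees a solution implies quasimonotonicity (Theorem 4.1).

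Polytopes are true exceptions, so this property characterizes the sets with more than one point which are not polytopes (Corollary 5.1). The table shows when $S(T,K)\ne\emptyset$ is guaranteed for hemicontinuous $T$ and $\dim K\ge2$. The first row is known, and the other answers are proved here. We leave the three entries marked "?" undecided.

| Hypothesis on $K$ | not a polytope | polygon | polytope, $\dim=3$ | polytope, $\dim\ge4$ |
|---|---|---|---|---|
| $T$ quasimonotone | yes | yes | yes | yes |
| $-T$ quasimonotone | no | yes | yes | yes |
| at most one sign change per segment | no | yes | ? | ? |
| at most two | no | yes | ? | no |
| at most three | no | no | no | no |

We also consider hypotheses imposed on an open convex neighborhood of $K$. In that setting one sign change can be allowed for every $K$, and for each $n\ge2$ there is a counterexample with two.

The second row should be compared with two existence results. Cotrina and Svensson [8, Corollary 6.1] assume that $-T$ is pseudomonotone and that $T$ has the finite intersection property. Khanh and Quan [17] assume that $-f$ is cyclically quasimonotone and that the sets $\{x: f(x,y)\ge0\}$ are closed. For variational inequalities, our results show that the second assumption of either theorem can be replaced by hemicontinuity exactly when $K$ is a polytope.

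## 2 Preliminaries

Throughout, $K$ is a nonempty compact convex subset of $\mathbb R^n$ and operators are single-valued. A polygon is a polytope of dimension two. An operator $T:C\to\mathbb R^n$ on a convex set $C$ is called

- *hemicontinuous* if its restriction to each segment of $C$ is continuous;
- *quasimonotone* if $\langle T(x),y-x\rangle>0\Rightarrow\langle T(y),y-x\rangle\ge0$ for all $x,y\in C$;
- *pseudomonotone* if $\langle T(x),y-x\rangle\ge0\Rightarrow\langle T(y),y-x\rangle\ge0$ for all $x,y\in C$;
- *cyclically monotone* if $\sum_{i=1}^k\langle T(x_i),x_{i+1}-x_i\rangle\le0$ for all $x_1,\dots,x_k\in C$, where $x_{k+1}=x_1$.

If $T$ is hemicontinuous, then $f_T$ is E-upper sign-continuous in the sense of [1]: when $f_T(z,x)\le0$ for all $z\in\,]x,y[$, one has $f_T(x,y)\ge0$.

We will use the following known results.

- **R1** ([15]; [2, 1]). If $T$ is continuous on $K$, or hemicontinuous and quasimonotone on $K$, then $S(T,K)\neq\emptyset$.
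- **R2** (Klee [18]). If every affine image of $K$ in $\mathbb R^2$ is a polytope, then $K$ is a polytope.
- **R3** (Euler's relations [13, Chapter 8]). The sum of $(-1)^{\dim F}$ over the nonempty faces $F$ of a polytope $P$, including $P$, is $1$. The sum over the faces which contain a given nonempty face $F_0\ne P$ is $0$.
- **R4** (Euler characteristic [5, Section I.7]). If $C_1,\dots,C_k\subset\mathbb R^n$ are nonempty, compact and convex, and $\sum_i\lambda_i\mathbf 1_{C_i}=0$, then $\sum_i\lambda_i=0$.
- **R5** (Steinhaus [20]). If $E\subset\mathbb R^n$ has positive Lebesgue measure, then $E-E$ is a neighborhood of $0$.

## 3 Sign conditions for operators

**Definition 3.1.** *A trace of $T:C\to\mathbb R^n$ is a function $\varphi(t)=\langle T(x+td),d\rangle$, with $d\ne0$, defined on $\{t: x+td\in C\}$. A sign word of $T$ is a word*

$$\operatorname{sgn}\varphi(t_1)\cdots\operatorname{sgn}\varphi(t_k),$$

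*where $\varphi$ is a trace and $t_1<\dots<t_k$.*

*A sign condition is any set $W$ of finite words in $\{-,0,+\}$ which contains all the words $0\cdots0$. The operator $T$ satisfies $W$ if all its sign words belong to $W$. We call $W$ sufficient on $K$ if $S(T,K)\ne\emptyset$ for every hemicontinuous $T:K\to\mathbb R^n$ which satisfies $W$.*

**Example 3.1.** Quasimonotonicity of $T$ excludes the word $(+-)$, and pseudomonotonicity excludes $(+-)$ and $(0\,-)$. Quasimonotonicity of $-T$ excludes $(-+)$. We say that $T$ has *at most $k$ sign changes* if neither of the two alternating words of length $k+2$ in $\{+,-\}$ is a sign word of $T$.

The next lemma transfers examples to higher dimensions.

**Lemma 3.1.** *Let $\Pi:\mathbb R^n\to\mathbb R^m$ be affine with linear part $L$, and let $R$ be hemicontinuous on a convex set $C\supset\Pi(K)$. Then $T=L^\top\circ R\circ\Pi$ is hemicontinuous on $\Pi^{-1}(C)$, and each trace of $T$ is zero or a trace of $R$. Moreover, $S(T,K)=\emptyset$ if $S(R,\Pi(K))=\emptyset$, and $-T$ is cyclically monotone if $-R$ is.*

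**Proof:** Affine maps send segments to segments or points, which gives hemicontinuity. The other assertions follow from the identity $\langle T(x),d\rangle=\langle R(\Pi x),Ld\rangle$. □

If $\dim K\ge m$, then some affine image of $K$ in $\mathbb R^m$ contains any prescribed ball.

## 4 Optimality of quasimonotonicity

We first choose suitable coordinates.

**Lemma 4.1.** *If $K$ is not a polytope, then it has an affine image $P\subset\mathbb R^2$ such that:*

*i) $0\in P\subset\mathbb R\times[0,1]$, and $P$ contains a point $q=(q_1,1)$;*

*ii) $x\le0$ whenever $(x,0)\in P$;*

*iii) $m(u):=\max\{x-uy:(x,y)\in P\}>0$ for all $u\in\mathbb R$;*

*iv) $x>y$ whenever $(x,y)\in P$ and $y\ge1/2$.*

**Proof:** By R2, some planar image $P$ has infinitely many extreme points. After a translation, there are distinct extreme points $p_k\ne0$ with $p_k\to0$ and $p_k/\|p_k\|\to e$.

We claim that $te\notin P$ for all $t>0$. Suppose that $te\in P$. The line $\mathbb Re$ contains at most two extreme points, so we may assume that all the $p_k$ lie strictly on one side of it. Write $p_k=\alpha_k te+\beta_kp_1$. Then $\beta_k>0$, and for large $k$ also $\alpha_k>0$ and $\alpha_k+\beta_k<1$. Thus $p_k$ is interior to the triangle with vertices $0,te,p_1$, a contradiction.

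Separating $P$ from the open ray $\{te:t>0\}$, we get a nonzero linear form $y$ with $y\ge0$ on $P$ and $y(e)\le0$. Since $p_k/\|p_k\|\to e$, in fact $y(e)=0$. Normalize $y$ so that $\max_Py=1$, and take a linear form $x$ with $x(e)=1$. In the coordinates $(x,y)$, properties i) and ii) hold. So does iii), because $(x-uy)(p_k)/\|p_k\|\to1$. Replacing $x$ by $x+\lambda y$ with $\lambda$ large preserves these properties and gives iv). □

Convex functions on a polytope are upper semicontinuous [12], and this fails at every non-polyhedral point of a convex set [10]. The classical example is $x^2/y$, see [19, Section 10]. We use a singularity of the same type. An unattained supremum is not enough for our purpose: the gradient must also be hemicontinuous, and no point may satisfy the first order condition for a maximum.

**Proposition 4.1.** *If $K$ is not a polytope, then there is a hemicontinuous $T:K\to\mathbb R^n$ such that $-T$ is cyclically monotone, each trace of $T$ is zero or strictly decreasing, and $S(T,K)=\emptyset$.*

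**Proof:** By Lemma 3.1, it is enough to treat the set $P$ of Lemma 4.1. The function $m$ is continuous, positive and nonincreasing. Put $a=\sqrt{2m(0)}$ and

$$G(u)=\begin{cases}0&\text{if } u\le0,\\[2pt] a\left(\exp\displaystyle\int_0^u\frac{ds}{m(s)}-1\right)&\text{if } u>0.\end{cases}$$

For $u>0$ we have

$$m(u)G'(u)-G(u)=a,\qquad aG(u)\ge \frac{a^2u}{m(0)}=2u. \tag{1}$$

Hence $G'=(G+a)/m$ is positive and nondecreasing on $]0,\infty[$. So $G$ is convex and nonnegative, and $G^2$ is of class $C^1$ on $\mathbb R$. The function $yG(x/y)$ is then convex and nonnegative on $\{y>0\}$. Therefore $\frac12y^2G(x/y)^2$ is convex and of class $C^1$ there. Its gradient $V$ vanishes for $x\le0$, while for $x>0$

$$V(x,y)=yG(u)\,\big(G'(u),\,G(u)-uG'(u)\big),\qquad u=x/y .$$

Set also $V(x,0)=0$ for $x\le0$. By ii), $V$ is now defined on all of $P$. Let $D\ge1$ be the diameter of $P$, and define

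$$U(z)=(0,1)+\frac{z}{4D^2}+V(z),\qquad T=-U .$$

*Hemicontinuity.* The map $V$ is continuous where $y>0$, and it vanishes near each point $(x,0)$ with $x<0$. At the origin, we use $V(tz)=tV(z)$ for $z\in P$ and $t\in[0,1]$.

*Monotonicity.* As the gradient of a convex function, $V$ is cyclically monotone on $P\cap\{y>0\}$. Given $z_1,\dots,z_k\in P$, apply this to the points $(1-t)z_i+tq$ and let $t\downarrow0$. It follows that $V$, and hence $U$, is cyclically monotone on $P$. The term $z/(4D^2)$ makes the traces of $U$ strictly increasing.

*Absence of solutions.* Given $z=(x,y)\in P$, we must find $p=(p_1,p_2)\in P$ with $\langle U(z),p-z\rangle>0$. If $x>0$, then $y>0$ and

$$\langle V(z),p-z\rangle=yG(u)\big[G'(u)(p_1-up_2)+G(u)(p_2-y)\big]. \tag{2}$$

Assume first that $x\le y$, and take $p=q$. By iv), $y<1/2$ and $q_1>1$. We have $\langle V(z),q-z\rangle\ge0$: this is trivial if $x\le0$, and otherwise it follows from (2) because $u\le1$. Hence

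$$\langle U(z),q-z\rangle\ge1-y-\tfrac14>0 .$$

Assume now that $x>y$, and take $p\in P$ with $p_1-up_2=m(u)$. Since $p_2-y\ge-1$, relations (1) and (2) give

$$\langle V(z),p-z\rangle\ge yG(u)\big[m(u)G'(u)-G(u)\big]=y\,aG(u)\ge2x .$$

Since $\|z\|\le2x$ and $\|p-z\|\le D$, we conclude that

$$\langle U(z),p-z\rangle\ge-y-\frac{x}{2D}+2x>0 .\qquad\square$$

**Theorem 4.1.** *Assume that $K$ is not a polytope. A sign condition $W$ is sufficient on $K$ if and only if every hemicontinuous operator on $K$ which satisfies $W$ is quasimonotone.*

**Proof:** The "if" part is R1. Conversely, suppose that a hemicontinuous $T_0$ satisfies $W$ and is not quasimonotone. One of its traces has $\varphi(t_0)>0>\varphi(t_1)$ with $t_0<t_1$. This trace is positive near $t_0$, negative near $t_1$, and has a zero in between. So $W$ contains all the words $+^i\,0^j\,-^k$ with $i,k\ge0$ and $j\in\{0,1\}$. It also contains the words $0\cdots0$. Thus the operator of Proposition 4.1 satisfies $W$, and $W$ is not sufficient. □

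**Remark 4.1.** Theorem 4.1 remains true if only bounded operators are considered. Indeed, the planar operator has no zeros, so it can be divided by its norm before Lemma 3.1 is applied. Proposition 4.1 also holds, with the same proof, for a compact convex subset of a Banach space which has a continuous affine image in $\mathbb R^2$ that is not a polytope.

**Remark 4.2.** On collinear points, the bifunction $f_T$ of Proposition 4.1 shows only sign patterns which already occur for $f=0$ or for $f(x,y)=x(x-y)$ on $[-1,1]$. So no hypothesis on such patterns which admits these two bifunctions can replace quasimonotonicity in [1, Proposition 5.1].

## 5 Existence results

The results of this section do not pass through a Minty solution for $T$. For instance, $T(x)=-x$ on $[-1,1]^2$ satisfies all their hypotheses, but no $x$ satisfies $\langle T(y),y-x\rangle\ge0$ for all $y$ in the square. The first proof uses a local count of faces similar to Banchoff's index for height functions [4].

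**Theorem 5.1.** *If $K$ is a polytope, $T$ is hemicontinuous on $K$ and $-T$ is quasimonotone, then $S(T,K)\ne\emptyset$.*

**Proof:** Put $U=-T$ and suppose that $S(T,K)=\emptyset$. Then each $z\in K$ admits $p_z\in K$ with $\langle U(z),p_z-z\rangle>0$.

First, $U$ is pseudomonotone. Let $\langle U(z),y-z\rangle\ge0$ and $y_t=(1-t)y+tp_z$ for $t\in\,]0,1]$. Then $\langle U(z),y_t-z\rangle>0$, so $\langle U(y_t),y_t-z\rangle\ge0$. Letting $t\downarrow0$ gives $\langle U(y),y-z\rangle\ge0$.

For each nonempty face $F$ of $K$, pseudomonotonicity and hemicontinuity give Minty's identity

$$S(U,F)=\{z\in F:\ \langle U(y),y-z\rangle\ge0\ \ \forall y\in F\}.$$

So $S(U,F)$ is compact and convex, and it is nonempty by R1. We claim that

$$\sum_{F\neq\emptyset}(-1)^{\dim F}\,\mathbf 1_{S(U,F)}=0. \tag{3}$$

Fix $z\in K$, and put $\ell(y)=\langle U(z),y-z\rangle$ and $P=K\cap\{\ell\ge0\}$. The faces of $P$ which contain $z$ are the following, each listed once:

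- the faces $F\ni z$ of $K$ on which $\ell\ge0$, that is, those with $z\in S(U,F)$;
- the sets $F\cap\{\ell\ge0\}$ and $F\cap\{\ell=0\}$, for each face $F\ni z$ of $K$ on which $\ell$ takes both positive and negative values.

The two sets in the second item have dimensions $\dim F$ and $\dim F-1$, so their contributions cancel. Hence the left-hand side of (3) at $z$ equals the sum of $(-1)^{\dim E}$ over the faces $E\ni z$ of $P$. Since $\ell(z)=0<\ell(p_z)$, the smallest of these faces is not $P$. The sum is therefore $0$ by R3, which proves (3).

By (3) and R4, $\sum_{F\ne\emptyset}(-1)^{\dim F}=0$. This contradicts R3. □

**Corollary 5.1.** *If $K$ has more than one point, the following are equivalent:*

*i) $K$ is not a polytope;*

*ii) $S(T,K)=\emptyset$ for some hemicontinuous $T$ with $-T$ quasimonotone;*

*iii) every sign condition which is sufficient on $K$ implies quasimonotonicity for hemicontinuous operators on $K$.*

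**Proof:** Proposition 4.1 and Theorem 5.1 give i) ⇔ ii), and Theorem 4.1 gives i) ⇒ iii). If $K$ is a polytope, then excluding $(-+)$ is sufficient by Theorem 5.1. The operator $T(x)=-x$ satisfies this condition and is not quasimonotone, so iii) fails. □

On polygons much more is true.

**Theorem 5.2.** *If $K$ is a polygon and $T$ is hemicontinuous on $K$ with at most two sign changes, then $S(T,K)\ne\emptyset$.*

**Proof:** Replacing $T$ by its component parallel to $K$, we may assume that $n=2$. Suppose that $S(T,K)=\emptyset$, so that $T$ has no zeros. For each polygon $P\subset K$, the restriction of $T$ to $\partial P$ is continuous and has a winding number $\omega(P)$. This number is additive under subdivision.

*Step 1: $\omega(K)=1$.* For $z\in\partial K$, let $g(z)$ be the projection of $z-T(z)$ onto $K$. As $z$ is not a solution, $g(z)\ne z$, and

$$\langle T(z),z-g(z)\rangle\ge\|z-g(z)\|^2>0 .$$

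So $T(z)$ and $z-g(z)$ have the same winding number. For $c\in\operatorname{int}K$, the homotopy $z-(1-s)g(z)-sc$, $s\in[0,1]$, has no zero on $\partial K$ and ends at $z-c$.

*Step 2: localization.* We triangulate $K$ and subdivide repeatedly, as in Goursat's proof of Cauchy's theorem. This gives nested triangles with $\omega\ne0$ which shrink to a point. Take this point as the origin, and put $v=T(0)$. On the boundary of each of these triangles, $T$ takes every direction. Hence there are points $z_k\to0$ of $K$ such that $T(z_k)$ is a negative multiple of $v$.

*Step 3: there is $w\in\operatorname{int}K$ with $\langle v,w\rangle\langle T(w),w\rangle<0$.* Suppose not. Divide $K$ into triangles with vertex $0$, each lying on one side of the line $v^\perp$. One of them, $\Delta$, has $\omega(\Delta)\ne0$. Choose $\sigma=\pm1$ with $\sigma\langle v,\cdot\rangle>0$ on $\operatorname{int}\Delta$. Then $\langle\sigma T(w),w\rangle\ge0$ on $\operatorname{int}\Delta$, and on all of $\Delta$ by hemicontinuity.

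Along $\partial\Delta\setminus\{0\}$, the vector $\sigma T(w)$ therefore has a continuous argument within $\pi/2$ of the argument of $w$. The latter stays in an interval of length less than $\pi$. So the increment of the argument of $T$ around $\partial\Delta$ is less than $2\pi$ in absolute value. This gives $\omega(\Delta)=0$, a contradiction.

*Step 4: three sign changes.* Changing $T$ to $-T$ in this step if necessary, assume that $\langle v,w\rangle>0>\langle T(w),w\rangle$. Let $\ell_k$ be the line through $z_k$ and $w$, oriented by $d_k=w-z_k$. Since $d_k\to w$, for large $k$ we have

$$\langle T(z_k),d_k\rangle<0,\qquad\langle T(w),d_k\rangle<0 .$$

By hemicontinuity, some $b=\tau w$ with $\tau\in\,]0,1[$ satisfies $\langle T(b),w\rangle>0$. Let $b_k$ be the intersection of $\ell_k$ with the fixed line $b+w^\perp$. Then $b_k\to b\in\operatorname{int}K$ along that line, so $T(b_k)\to T(b)$. For large $k$, the point $b_k$ lies between $z_k$ and $w$, and $\langle T(b_k),d_k\rangle>0$.

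It remains to find $a_k\in\ell_k\cap K$ before $z_k$ with $\langle T(a_k),d_k\rangle>0$. If $0\in\operatorname{int}K$, repeat the preceding argument at $-\tau w$, with $\tau>0$ small.

If $0\in\partial K$, let $a_k=w-t_kd_k$, with $t_k\ge1$, be the first point of $\ell_k\cap K$. The gauge of $K-w$ is continuous, equals $1/t_k$ at $-d_k$, and equals $1$ at $-w$. So $t_k\to1$ and $a_k\to0$. For large $k$, the point $a_k$ lies on one of the at most two edges containing $0$, whence $T(a_k)\to v$. Thus $\langle T(a_k),d_k\rangle>0$, and in particular $a_k\ne z_k$.

The points $a_k,z_k,b_k,w$ give the sign word $(+-+-)$, a contradiction. □

The operator of Proposition 4.1 has at most one sign change. The next result shows that it cannot be extended to a neighborhood of $K$ while keeping this property and hemicontinuity.

**Theorem 5.3.** *If $T$ is hemicontinuous with at most one sign change on an open convex subset of $\mathbb R^n$ containing $K$, then $S(T,K)\ne\emptyset$.*

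**Proof:** We may assume that $T$ has no zero in $K$. By R1, it is enough to prove that $u=T/\|T\|$ is continuous on $K$. Suppose not. After a translation, there are $z_k\to0$ in $K$ with $u(z_k)\to v\ne u(0)$. Choose $\eta>0$ and a ball $B$ centered at $u(0)-v$ such that

$$\langle u(0),e\rangle>\eta\quad\text{and}\quad\langle v,e\rangle<-\eta\qquad\forall e\in B .$$

On a cube around $0$, the map $T$ is separately continuous, hence Borel measurable. By hemicontinuity, each $e\in B$ satisfies

$$\langle T(e/j),e\rangle>\eta\|T(e/j)\|\quad\text{and}\quad\langle T(-e/j),e\rangle>\eta\|T(-e/j)\| \tag{4}$$

for all large integers $j$. So, for some fixed $j$, (4) holds on a set $E\subset B$ of positive measure.

By R5, for large $k$ we can write $2jz_k=e-e'$ with $e,e'\in E$. Then $z_k$ is the midpoint of $[-e'/j,\,e/j]$, and this segment has direction

$$d=\tfrac12(e+e')=e-jz_k=e'+jz_k\in B .$$

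When $j\|z_k\|<\eta$, (4) shows that $\langle T(\cdot),d\rangle$ is positive at both endpoints. For large $k$ it is negative at $z_k$. So $(+-+)$ is a sign word of $T$, a contradiction. □

## 6 Sharpness of the existence results

Three sign changes can occur as $(+-+-)$ or as $(-+-+)$. Each of these words is preserved when $d$ is replaced by $-d$, so they give different sign conditions. Neither can be allowed.

**Proposition 6.1.** *If $\dim K\ge2$, there is a hemicontinuous $T:\mathbb R^n\to\mathbb R^n$ without the sign word $(-+-+)$ such that $S(T,K)=S(-T,K)=\emptyset$. In particular, $T$ has at most three sign changes.*

**Proof:** By Lemma 3.1, we may assume that $K\subset\mathbb R^2=\mathbb C$ contains the closed disk of center $0$ and radius $2\pi$. Put $T(0)=i$. For $z=re^{i\alpha}$, with $r>0$ and $0\le\alpha<2\pi$, put

$$T(z)=ie^{i\theta(z)},\qquad\theta(z)=\min\{2\pi,\ \alpha+\alpha/r\}.$$

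This map is continuous outside $0$, since $\theta=2\pi$ just below the positive real axis. On each ray from $0$ it equals $i$ near $0$. So $T$ is hemicontinuous.

Since $0\le\theta-\alpha\le\alpha/r$, we have

$$|\langle T(z),z\rangle|=r|\sin(\theta-\alpha)|\le\alpha<2\pi .$$

For $\sigma=\pm1$ and $z\in K$, the point $y=-2\pi\sigma T(z)\in K$ thus satisfies $\langle\sigma T(z),y-z\rangle<0$. Hence neither problem has a solution.

For $0<t<2\pi$, the level set $\Gamma_t=\{\theta=t\}$ is the curve $\gamma_t(r)=r\exp\big(itr/(1+r)\big)$, $r>0$. The argument of $\gamma_t'(r)$ is

$$\tau_t(r)=\frac{tr}{1+r}+\arctan\frac{tr}{(1+r)^2},$$

and

$$\tau_t'(r)\ge\frac{t}{(1+r)^2}-\frac{t\,|1-r|}{(1+r)^3}>0 .$$

So $\tau_t$ increases strictly from $0$ to $t$.

It is enough to consider directions $d=e^{i\beta}$ with $0\le\beta<\pi$. A line with this direction has the form $\ell=\{z:\operatorname{Im}(ze^{-i\beta})=c\}$, and outside $0$ the trace equals $\sin(\beta-\theta)$. The function $g_t(r)=\operatorname{Im}(\gamma_t(r)e^{-i\beta})$ tends to $0$ as $r\downarrow0$, and its derivative has the sign of $\sin(\tau_t(r)-\beta)$.

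Let $\beta=0$. The trace is negative exactly where $0<\theta<\pi$, which requires $c>0$. In that case $\theta$ is continuous and positive on $\ell$. It takes the value $\pi$ at most once, since $g_\pi$ is strictly increasing. So the set where the trace is negative is an interval, and $(-+-+)$ does not occur.

Let $0<\beta<\pi$. The trace vanishes exactly on $\ell\cap(\Gamma_\beta\cup\Gamma_{\beta+\pi})$. The function $g_\beta$ is strictly decreasing, while $g_{\beta+\pi}$ strictly decreases and then strictly increases. So there are at most three zeros, and three are possible only if $c<0$. If $c<0$, the points far enough along $\ell$ in the direction $-d$ satisfy $\beta+\pi<\alpha\le\theta\le2\pi$, and the trace is positive there. The word $(-+-+)$ would then force four zeros, so it does not occur. □

We say that a sign condition $W$ *ignores zeros* if a word belongs to $W$ exactly when the word obtained by deleting its zeros does.

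**Corollary 6.1.** *Let $K$ be a polygon and let $W$ ignore zeros. Then $W$ is sufficient on $K$ if and only if every hemicontinuous operator on $K$ which satisfies $W$ has at most two sign changes.*

**Proof:** The "if" part is Theorem 5.2. Suppose that a hemicontinuous operator satisfying $W$ has the sign word $(+-+-)$. By continuity of its traces, $W$ contains all the words $+^i-^j+^k-^l$ with $i,j,k,l\ge0$. After deletion of zeros, every sign word of the operator $T$ of Proposition 6.1 has this form. So $T$ satisfies $W$, and $W$ is not sufficient. For the word $(-+-+)$, use $-T$. □

Finally, Theorem 5.2 fails in dimension four and higher, and Theorem 5.3 does not extend to two sign changes.

**Proposition 6.2.** *There is a hemicontinuous $T:\mathbb R^n\to\mathbb R^n$ with at most two sign changes and $S(T,K)=\emptyset$ in each of the following cases:*

*i) $\dim K\ge4$;*

*ii) $n\ge2$ and $K=K_0\times[0,1]^{n-2}$, where $K_0=\{x\in\mathbb R^2:x_1^2\le x_2\le4\}$.*

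**Proof:** Write the points of $\mathbb R^4$ as $z=(x,y)$ with $x,y\in\mathbb R^2$. Let

$$Q=\{z:\ 0<x_2<2x_1,\ \ x_1^2+\|y\|<2x_2\},$$

and define $h:\mathbb R^4\to\,]0,1]$ by

$$h(z)=\begin{cases}\max\left\{\dfrac{x_2}{2x_1},\ \dfrac{x_1^2+\|y\|}{x_2}-1\right\}&\text{if } z\in Q,\\[6pt] 1&\text{otherwise.}\end{cases}$$

This function has four properties.

- It is quasiconvex. For $0<s<1$, the set $\{h\le s\}$ is given by the convex constraints $0<x_2\le2sx_1$ and $x_1^2+\|y\|\le(1+s)x_2$.
- It is continuous outside $0$. At a point of $\partial Q\setminus\{0\}$ we have $x_1,x_2>0$, and the maximum above equals $1$.
- It is bounded away from zero on each ray from $0$, because $x_2/x_1$ is constant on a ray which meets $Q$.
- On the arc $\gamma(s)=(s,s^2,0,0)$, $0<s\le1$, it satisfies $h(\gamma(s))=s/2$.

*i)* By Lemma 3.1, we may assume that $K\subset\mathbb R^4$ contains the ball of center $0$ and radius $2$. Define

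$$A(z)=(-y_1,-y_2,x_1,x_2),\qquad B(z)=(y_2,0,-1,-x_1),\qquad T=B+A/h .$$

Since $A(0)=0$, the second and third properties show that $T$ is hemicontinuous.

The maps $A$ and $B$ are affine with skew-symmetric linear parts. So their traces on a given line are constants $a$ and $b$, and the trace of $T$ has the sign of $a+bh$. If $b=0$, this sign is constant. Otherwise, quasiconvexity of $h$ shows that the set where the trace is negative, or the set where it is positive, is an interval. Hence $T$ has at most two sign changes.

Suppose that $z\in S(T,K)$, and put $s=h(z)$. Then $sT(z)=A_s(z)$, where $A_s=A+sB$, that is,

$$A_s(z)=(-y_1+sy_2,\ -y_2,\ x_1-s,\ x_2-sx_1).$$

The only zero of $A_s$ is $\gamma(s)$, and skew-symmetry gives $\langle A_s(z),\gamma(s)-z\rangle=0$. So the affine function $\langle A_s(z),\cdot-z\rangle$ is nonnegative on $K$ and vanishes at the interior point $\gamma(s)$. This forces $A_s(z)=0$, whence $z=\gamma(s)$. We obtain $s=h(\gamma(s))=s/2$, a contradiction.

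*ii)* By Lemma 3.1, we may assume that $n=2$. Define

$$T(x)=(0,-\tfrac12)+\frac{(-x_2,x_1)}{h(x,0)} .$$

As in i), $T$ is hemicontinuous and has at most two sign changes.

Suppose that $x\in S(T,K_0)$. Put $s=h(x,0)$ and $p=(s/2,0)\notin K_0$. The vector $sT(x)=(-x_2,\,x_1-s/2)$ is nonzero and orthogonal to $x-p$. So the line through $p$ and $x$ supports $K_0$ at $x$. The two supporting lines through $p$ touch $K_0$ only at $0$ and at $(s,s^2)$. The origin is not a solution, since $T(0)=(0,-\frac12)$. The other point gives $s=s/2$, a contradiction. □
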